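# Spectral Learning of Binomial HMMs Whenever the Fisher Information Is Nonsingular

Claude

*Autonomous unpublished manuscript*

## Abstract

Binomial hidden Markov models describe DNA methylation counts. The spectral guarantee of Zhang, Mukamel and Chaudhuri for these models requires an invertible transition matrix and high coverage, whereas likelihood theory requires neither. We show that a spectral algorithm needs neither as well. If windows of $w$ sites have nonsingular Fisher information, then a one-pass algorithm on windows of $w+2$ sites recovers all parameters at the root-$n$ rate. Its sample size and running time are polynomial in the inverse Fisher information, the inverse distance to the boundary of the parameter space, and the size of the table of window counts. No rank or separation assumption is made. We also characterize identifiability for all positive parameters. With $m$ distinct methylation probabilities and a transition matrix of rank $r$, the exact coverage needed is $2(m-r)+1$ in the worst case and $2\lceil m/r\rceil-1$ generically.

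## 1 Introduction

Bisulfite sequencing reports how many reads cover each genomic site and how many of those reads are methylated. The counts are noisy, and nearby sites behave alike. A binomial hidden Markov model (HMM) captures both facts. A hidden chain on $m$ states runs along the genome, and in state $h$ each read is methylated independently with probability $p_h$.

Genomes are long enough that the repeated passes of EM are costly. Zhang, Mukamel and Chaudhuri [24] therefore proposed a one-pass spectral method. They proved it consistent when the transition matrix is invertible and the coverage is at least $512/q^2$, where $q$ is the smallest gap between the $p_h$. For the six states in their experiments, this means at least 12,800 reads per site, while a typical site has about 30. They also point to a general weakness of spectral methods: they do not extend to new models as readily as likelihood methods do.

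This raises a basic question. *Is there a binomial HMM that likelihood methods can learn and spectral methods cannot?* A better sufficient condition would not answer it, and neither would a worst-case bound over a class of models. The comparison has to be made at each parameter value. The difficulty is that the precision of maximum likelihood is governed by a local quantity, the Fisher information. A spectral method needs certain moment matrices to be well conditioned, and it has to rule out distant models as well as nearby ones.

We prove that for binomial HMMs the local quantity controls the global ones. Our algorithm separates past from future *inside* a site, giving some of that site's reads to each side. If no such separation yields a well-conditioned matrix, we construct a change of parameters that the data can barely detect. The Fisher information must then be small, so every estimator is inaccurate.

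There are three main consequences.

- The spectral algorithm is within a polynomial of the information bound at every interior parameter value, for windows of fixed length (Theorem 2). The guarantee extends to a single long sequence (Theorem 4).
- Nonsingular Fisher information implies a global inverse inequality with a polynomial constant (Theorem 3).
- For positive parameters, local identifiability, global identifiability and nonsingular Fisher information are equivalent (Theorem 5). This gives exact coverage thresholds at every transition rank (Theorem 6).

The passage from local to global is special to this model. It fails for two aligned cell types (Proposition 7).

Our results are theoretical. The polynomial exponents are large and have not been optimized, and the running time is exponential in the window length.

## 2 Preliminaries

### 2.1 The Generative Model

A *model* is a triple $\theta=(\pi,T,p)$. Here $T$ is an $m\times m$ row-stochastic matrix with $m\ge2$, the row vector $\pi$ is a stationary distribution of $T$, and $p\in[0,1]^m$. The hidden chain $(h_t)$ starts from $\pi$. Given the chain, the counts $\mu_t\sim\mathrm{Bin}(c,p_{h_t})$ are independent. The coverage $c\ge1$ is fixed, except in Section 3.2.

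We call $\theta$ *$\tau$-interior* if all entries of $T$, $p$ and $1-p$ are at least $\tau$. It is *interior* if this holds for some $\tau>0$.

### 2.2 Notation

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\|\cdot\|_2$ for the spectral norm and $\sigma_m$ for the $m$-th singular value, taken to be zero if there is none. The all-ones column is $\mathbf 1$, and $\mathbf e_h$ is a coordinate vector. The letter $C$ denotes absolute constants that may change from line to line.

Let $q=\min_{h\ne h'}|p_h-p_{h'}|$. Let $d(\theta,\theta')$ be the minimum of $\|\theta-\theta'\|_\infty$ over relabelings of the states. Put
$$D=\mathrm{diag}(p),\qquad B^a_k(t)=\binom ak t^k(1-t)^{a-k},\qquad O^a_k=B^a_k(D),\qquad O_k=O^c_k .$$
The law of $w$ consecutive counts is
$$P_w(\mu_1,\dots,\mu_w)=\pi O_{\mu_1}TO_{\mu_2}\cdots TO_{\mu_w}\mathbf 1 .$$

We will often replace one matrix factor of this product by a matrix $A$ and sum absolute values over the remaining counts. The other factors are nonnegative, and they sum to $\pi$ on the left and $\mathbf 1$ on the right. The result is therefore at most
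$$\pi|A|\mathbf 1\le m\|A\|_\infty . \tag{1}$$
We also use $\sum_k|(B^c_k)'|\le 2c$ on $[0,1]$.

### 2.3 Background: Fisher Information

A *direction* at $\theta$ is a triple $v=(\dot\pi,\dot T,\dot p)$ satisfying the linearized constraints
$$\dot\pi\mathbf 1=0,\qquad \dot T\mathbf 1=0,\qquad \dot\pi T+\pi\dot T=\dot\pi .$$
At an interior model, every direction is tangent to a smooth curve of models. Let $\dot P_w[v]$ be the derivative of the polynomial map $P_w$ along $v$. Define the *sensitivity* and, for interior $\theta$, the *least Fisher information*:
$$s_w=\min_{\|v\|_\infty=1}\|\dot P_w[v]\|_1,\qquad \lambda_w=\min_{\|v\|_\infty=1}\sum_\mu\frac{\dot P_w[v](\mu)^2}{P_w(\mu)} .$$
For $\tau$-interior $\theta$,
$$s_w^2\le\lambda_w\le \frac{w(c+1)}{\tau}\,s_w. \tag{2}$$
The first inequality is Cauchy–Schwarz. For the second, the score $\dot P_w/P_w$ is a conditional expectation of the score of the states and counts together. That score is at most $w(c+1)/\tau$ in absolute value.

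The quantity $\lambda_w$ limits every estimator. Along a minimizing direction, models at distance $\epsilon$ have squared Hellinger distance of order $\lambda_w\epsilon^2$. By Le Cam's two-point argument, accuracy $\epsilon$ near $\theta$ requires $\Omega(1/(\lambda_w\epsilon^2))$ independent windows as $\epsilon\to0$.

## 3 Algorithm

When past and future are separated between two sites, their co-occurrence matrix factors through $T$. Its rank is then at most that of $T$. However, the reads at one site are conditionally independent views of the same state, with no transition between them. Separating those reads avoids the loss of rank.

### 3.1 Key Components

**Component 1: A Hypergeometric Feature Map.** Let $a+b=c-1$. Divide the reads of a site at random into groups of sizes $a$, $1$ and $b$. Given the total count $\mu$, the group counts $(k,u,l)$ have law
$$\psi(\mu)_{k,u,l}=\frac{\binom ak\binom bl}{\binom c\mu}\,\mathbb 1\{k+u+l=\mu\}.$$
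Given the state, they are independent binomials:
$$\mathbb E[\psi(\mu)_{k,u,l}\mid h]=B^a_k(p_h)B^1_u(p_h)B^b_l(p_h).$$

**Component 2: Cuts.** For $i,j\ge0$ and $0\le a,b\le c$, let $L(i,a)$ be the matrix with rows
$$\pi O_{\mu_1}T\cdots O_{\mu_i}T\,O^a_k ,$$
and let $R(j,b)$ be the matrix with columns
$$O^b_l\,TO_{\mu_1}\cdots TO_{\mu_j}\mathbf 1 .$$
A *cut* is a choice of $i+j=w$ and $a+b=c-1$. Writing $L=L(i,a)$ and $R=R(j,b)$, put
$$H=LR,\qquad H_D=LDR,\qquad H_T=LTR .$$

All three matrices are observable. The matrix $H$ is the joint law of $i$ past counts, the counts $k$ and $l$ at one site, and $j$ future counts. The matrix $H_D$ adds the event $u=1$. In $H_T$, the counts $k$ and $l$ come from two consecutive sites. Each is obtained from $P_{w+2}$ by applying $\psi$ and summing entries, and these linear maps do not increase the $\ell_1$ norm.

**Component 3: Recovery.** The algorithm Cut-Decomp takes $m$ and a distribution $\hat P$ on windows of length $w+2$. Usually $\hat P$ is the empirical table, computed in one pass.

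- **Step 1: Select a cut.** For each of the $wc$ cuts, form $\hat H,\hat H_D,\hat H_T$ from $\hat P$. Keep the cut that maximizes $\sigma_m(\hat H)$. Let the columns of $U$ and $V$ be the top $m$ left and right singular vectors of this $\hat H$.

- **Step 2: Decompose.** With $\hat G=U^\top\hat HV$, compute
$$\tilde D=\hat G^{-1}U^\top\hat H_DV,\quad \tilde T=\hat G^{-1}U^\top\hat H_TV,\quad \tilde\pi=\mathbf 1^\top\hat HV,\quad \tilde z=\hat G^{-1}U^\top\hat H\mathbf 1 .$$
Find the eigenprojections $\Pi_1,\dots,\Pi_m$ of $\tilde D$.

- **Step 3: Read off the parameters.** Set
$$\hat p_h=\mathrm{tr}(\tilde D\Pi_h),\qquad \hat\pi_h=\tilde\pi\Pi_h\tilde z,\qquad \hat T_{hh'}=\tilde\pi\Pi_h\tilde T\Pi_{h'}\tilde z/\hat\pi_h .$$
Project $\hat p$ onto $[0,1]^m$. Project $\hat\pi$ and each row of $\hat T$ onto the simplex.

If a step is undefined, or the eigenvalues are not real and distinct, the algorithm returns an arbitrary model.

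Suppose the table is exact, $\hat G$ is invertible and $q>0$. Then $U^\top L$ and $N=RV$ are invertible, and in particular $\pi$ has no zero entry. We obtain
$$\tilde D=N^{-1}DN,\quad \tilde T=N^{-1}TN,\quad \tilde\pi=\pi N,\quad \tilde z=N^{-1}\mathbf 1,\quad \Pi_h=N^{-1}\mathbf e_h\mathbf e_h^\top N. \tag{3}$$
So Step 3 returns $\theta$. This calculation holds for any $U,V$ that make $\hat G$ invertible.

### 3.2 Extension: Variable Coverage

Suppose the coverages $c_t\le\bar c$ are i.i.d. with a known law and are independent of the states. Suppose also that the joint law of $w$ coverages and counts has sensitivity at least $s\in(0,1]$. Let
$$\rho=\frac{s}{2w^2(m+2\bar c)},$$
and let $c$ be the largest integer with $\mathbb P(c_t\ge c)\ge\rho$.

Fix a unit direction $v$. A coverage pattern with all entries at most $c$ is obtained from coverage $c$ by discarding reads, so its derivative has norm at most $\|\dot P_w[v]\|_1$. The other patterns have total probability at most $w\rho$, and by (1) their derivatives have norm at most $w(m+2\bar c)$. Hence the model with fixed coverage $c$ has sensitivity at least $s/2$.

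We keep the windows whose $w+2$ sites all have coverage at least $c$, and subsample each site to $c$ reads. A window is kept with probability at least $\rho^{w+2}$. For fixed $w$, variable coverage therefore costs only a polynomial factor.

## 4 Performance Guarantees

We measure the conditioning of the two sides of a cut by
$$\alpha(i,a)=\min_{\|x\|_\infty=1}\|L(i,a)x\|_1,\qquad \beta(j,b)=\min_{\|y\|_1=1}\|yR(j,b)\|_1 .$$
Theorems 1–3 use only the following assumption. By (2), it holds for a $\tau$-interior model with $\lambda_w>0$ if we take $s=\min\{1,\tau\lambda_w/(w(c+1))\}$.

**Assumption 1.** The sensitivity satisfies $s_w\ge s$ for some $s\in(0,1]$.

Write $Z=2mcw/s$, and let $S=(c+1)^{w+2}$ be the size of the table.

**Theorem 1 (A good cut exists).** *Under Assumption 1, $q\ge Z^{-C}$, and some cut satisfies $\alpha(i,a)\ge Z^{-C}$ and $\beta(j,b)\ge Z^{-C}$.*

Separation and conditioning, which are usually hypotheses in spectral learning, thus follow from the information being nonsingular.

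**Theorem 2 (Guarantee for Cut-Decomp).** *Under Assumption 1, for every input distribution $\hat P$,*
$$d(\hat\theta,\theta)\le (ZS)^C\,\|\hat P-P_{w+2}\|_1 .$$
*With $M$ independent windows, $\mathbb E\,d(\hat\theta,\theta)\le (ZS)^C/\sqrt M$. After the counting pass, the algorithm uses $\mathrm{poly}(S)$ arithmetic operations and decompositions of matrices with at most $S$ entries.*

For fixed $w$, every estimator needs $\Omega(1/(\lambda_w\epsilon^2))$ windows of length $w$. Cut-Decomp needs $\mathrm{poly}(m,c,1/\tau,1/\lambda_w)/\epsilon^2$ windows of length $w+2$. The first bound of the theorem is deterministic, so it also covers model mismatch.

The exponential factor $S$ is absent from the underlying inverse problem.

**Theorem 3 (Local implies global).** *Under Assumption 1, every $m$-state model $\theta'$ satisfies*
$$d(\theta,\theta')\le Z^C\,\|P_{w+2}(\theta)-P_{w+2}(\theta')\|_1 .$$

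Next we compare with the information in the full likelihood of one sequence.

**Theorem 4 (A single sequence).** *Let $\theta$ be $\tau$-interior, with $T_{hh'}\ge2\eta\pi_{h'}$ for some $\eta>0$ and all $h,h'$. Suppose $\liminf_n\lambda_n/n\ge\lambda\in(0,1]$. Put $Y=2mc/(\lambda\tau\eta)$ and $w=\lceil C_0\eta^{-1}\log Y\rceil$, where $C_0$ is a suitable absolute constant. Then $s_w\ge Y^{-C}$. On the sliding windows of one sequence of length $n\ge2(w+2)$, Cut-Decomp achieves*
$$\mathbb E\,d(\hat\theta,\theta)\le Y^{C\log(c+1)/\eta}\,n^{-1/2}.$$

The hypothesis on $\lambda_n$ is the nonsingularity condition used to prove that maximum likelihood is asymptotically normal [6]. For fixed $c$ and $\eta$, both the required length and the running time are polynomial.

**Theorem 5 (Identifiability).** *For an interior model $\theta$, the following are equivalent.*

1. *The law of the count process determines $\theta$ among all $m$-state models, up to relabeling.*
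2. *It does so among the models in some neighborhood of $\theta$.*
3. *$\lambda_n>0$ for some $n$.*
4. *The $p_h$ are distinct, and $H$ has rank $m$ for some cut with $i=j=m-1$.*

*When they hold, Cut-Decomp recovers $\theta$ from $P_{2m}$.*

**Theorem 6 (Coverage thresholds).** *Let $\theta$ be interior, with distinct $p_h$ and $\operatorname{rank}T=r$.*

1. *If $c\ge2(m-r)+1$, then $\theta$ is identifiable.*
2. *If $c<2\lceil m/r\rceil-1$, then $\theta$ is not identifiable.*
3. *Both bounds are sharp for every such $p$. Some positive $T$ of rank $r$ is not identifiable at any $c\le2(m-r)$. Almost every positive $T$ of rank $r$ is identifiable at $c=2\lceil m/r\rceil-1$.*

Here "almost every" refers to Lebesgue measure on the factorizations $T=BA$, with $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times m}$, $A\mathbf 1=\mathbf 1$ and $B\mathbf 1=\mathbf 1$. Every stochastic matrix of rank $r$ has such a factorization: take $A$ to consist of $r$ independent rows.

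For six states with distinct methylation probabilities, coverage 11 therefore identifies every interior model.

Finally, consider the extension in [24] to two cell types. Each state has two methylation probabilities, and the two counts are independent given the state.

**Proposition 7.** *With two cell types, each at coverage 4, there is an interior 8-state model that has nonsingular Fisher information and is not identifiable.*

## 5 Related Work

Spectral learning of HMMs under rank conditions goes back to [15, 11, 4], and Steps 2 and 3 follow the usual pattern of those methods. The binomial problem and the use of feature maps for it come from [24]. Longer windows allow small output alphabets under generic or structural assumptions [3, 5, 12, 19]. Huang et al. [12] also treat some generic low-rank transition matrices. Kontorovich et al. [14] recover the transitions after first fitting the single-site mixture. These are all sufficient conditions. We know of no earlier result that derives a spectral guarantee for HMMs from the Fisher information.

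The two ends of Theorem 6 are known. The case $r=1$ is the threshold $2m-1$ for binomial mixtures [21, 7]. The case $r=m$ follows from Alexandrovich et al. [2]. Generic identification with binary outputs is studied in [16, 18].

Several of our tools have precedents. Splitting a Vandermonde factor is an established device in tensor decomposition [20]. The exact condition on $a+b$ is the analogue of the uniqueness condition for partial realizations of linear systems [22]. Changes of basis that preserve the output law appear in [13, 10], and Weiss and Nadler [23] use them to show that equal emissions destroy identifiability. The main new step is the quantitative argument of Appendix B, whose losses are polynomial in both $m$ and $c$.

Douc [9] shows that the limiting Fisher information is nonsingular exactly when that of some finite window is. Theorem 4 makes one direction quantitative for our model. Abraham et al. [1] obtain minimax rates for two states. Pham et al. [17] prove inverse inequalities for Gaussian HMMs with possibly singular transitions. Their bounds depend on the separation and clustering of the emissions. Distinct Gaussian emissions are always linearly independent, while binomial emissions are dependent whenever $m>c+1$.

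## References

1. K. Abraham, Z. Naulet, E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.
2. G. Alexandrovich, H. Holzmann, A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 2016.
3. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
4. A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
5. A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
6. P. Bickel, Y. Ritov, T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, 1998.
7. W. Blischke. Estimating the parameters of mixtures of binomial distributions. *JASA*, 1964.
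8. M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 1981.
9. R. Douc. Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631.
10. M. Hayashi. Local equivalence problem in hidden Markov model. arXiv:1803.11332.
11. D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
12. Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698.
13. H. Ito, S. Amari, K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inform. Theory*, 1992.
14. A. Kontorovich, B. Nadler, R. Weiss. On learning parametric-output HMMs. *ICML*, 2013.
15. E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
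16. T. Petrie. Probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, 1969.
17. T. Pham, D. Le, A. Rinaldo, N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.
18. A. Schönhuth. Generic identification of binary-valued hidden Markov processes. arXiv:1101.3712.
19. V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.
20. M. Sørensen, L. De Lathauwer. Blind signal separation via tensor decomposition with Vandermonde factor: canonical polyadic decomposition. *IEEE Trans. Signal Process.*, 2013.
21. H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.*, 1963.
22. A. Tether. Construction of minimal linear state-variable models from finite input-output data. *IEEE Trans. Automat. Control*, 1970.
23. R. Weiss, B. Nadler. Learning parametric-output HMMs with two aliased states. *ICML*, 2015.
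24. C. Zhang, E. Mukamel, K. Chaudhuri. Spectral learning of binomial HMMs for DNA methylation data. arXiv:1802.02498.

## Appendix A. Sample Complexity: Proofs of Theorems 2–4

This appendix uses Theorem 1, which is proved in Appendix B. Throughout, note that $L$ and $R$ are nonnegative, the rows of $L$ add up to $\pi$, and the columns of $R$ add up to $\mathbf 1$.

### A.1 Stability of the Recovery Steps

**Lemma 1.** *Fix a cut and suppose $q>0$. Let $U,V$ have $m$ columns and entries in $[-1,1]$. Suppose $G=U^\top HV$ satisfies $\|G^{-1}\|_2\le K$, where $K\ge1$. If $\Delta=\|\hat P-P_{w+2}\|_1\le(q/(mK))^C$, then $\hat G$ is invertible, $\tilde D$ has distinct real eigenvalues, and Steps 2 and 3 give*
$$d(\hat\theta,\theta)\le(mK/q)^C\Delta .$$

*Proof.* Write "poly" for a fixed power of $mK/q$. The entries of $U^\top L$ and $N=RV$ lie in $[-1,1]$, so both matrices have spectral norm at most $m$. Their product is $G$, so their inverses have norm at most $mK$. Column $h$ of $U^\top L$ has entries bounded by $\pi_h$, which gives $\pi_h\ge m^{-3/2}K^{-1}$.

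Each entry of $U^\top(\hat H-H)V$ is at most $\Delta$ in absolute value. The same holds for $H_D$ and $H_T$, and with $\mathbf 1$ in place of $U$ or $V$. By the Neumann series, $\hat G$ is invertible, and $\tilde D,\tilde T,\tilde\pi,\tilde z$ are within $\mathrm{poly}\cdot\Delta$ of their values in (3).

On the circle $|z-p_h|=q/3$, the resolvent of $N^{-1}DN$ has norm at most $3m^2K/q$. The resolvent of $\tilde D$ therefore exists there and differs from it by at most $\mathrm{poly}\cdot\Delta$. Integrating around the circle gives a spectral projection of $\tilde D$ within $\mathrm{poly}\cdot\Delta$ of $N^{-1}\mathbf e_h\mathbf e_h^\top N$. Its trace is an integer close to 1, so the circle encloses exactly one eigenvalue. That eigenvalue is real because $\tilde D$ is real.

Step 3 multiplies a bounded number of these quantities and divides by $\hat\pi_h\ge\pi_h/2$. The final projections do not increase Euclidean distance to the true parameters. ∎

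**Lemma 2.** *Suppose $q>0$ and some cut has $\alpha=\alpha(i,a)>0$ and $\beta=\beta(j,b)>0$. Then every $m$-state model $\theta'$ satisfies*
$$d(\theta,\theta')\le\Big(\frac{m}{\alpha\beta q}\Big)^C\|P_{w+2}(\theta)-P_{w+2}(\theta')\|_1 .$$

*Proof.* On the range of $L$ with the $\ell_1$ norm, the functional $Lx\mapsto x_h$ has norm at most $1/\alpha$. By Hahn–Banach, there is $U$ with entries in $[-1,1]$ and $U^\top L=\alpha I$. Likewise there is $V$ with entries in $[-1,1]$ and $RV=\beta I$.

Apply Lemma 1 with these matrices, $K=1/(\alpha\beta)$, and $\hat P=P_{w+2}(\theta')$. If $\Delta$ exceeds the threshold of that lemma, the claim follows from $d\le1$. Otherwise the output is within $(mK/q)^C\Delta$ of $\theta$.

The table is exact for $\theta'$, and $\hat G$ is invertible. So $\tilde D$ is similar to $\mathrm{diag}(p')$, and its eigenvalues are distinct. By (3) applied to $\theta'$, the output is $\theta'$ up to relabeling. ∎

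### A.2 Putting It Together

*Proof of Theorem 3.* Combine Theorem 1 and Lemma 2. ∎

*Proof of Theorem 2.* For the cut given by Theorem 1, comparing norms gives
$$\sigma_m(H)\ge\sigma_m(L)\sigma_m(R)\ge\alpha\beta/\sqrt{mS}=:\sigma .$$
Suppose $\Delta\le\sigma/4$. The selected cut then has $\sigma_m(\hat H)\ge\sigma-\Delta$, and hence $\sigma_m(U^\top HV)\ge\sigma-2\Delta\ge\sigma/2$. Apply Lemma 1 with $K=2/\sigma$. If $\Delta$ is too large for either step, use $d\le1$.

For $M$ independent windows, $\mathbb E\Delta\le\sum_\mu\sqrt{P_{w+2}(\mu)/M}\le\sqrt{S/M}$. ∎

### A.3 From Windows to a Single Sequence

*Proof of Theorem 4.* Write $T=\eta\mathbf 1\pi+Q$. We have $\eta\le1/2$, and the entries of $Q$ are at least $\tau/2$. The chain can be generated with independent coins: with probability $\eta$ it restarts from $\pi$, and otherwise it moves by $Q/(1-\eta)$. The same coins work for all nearby models.

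Let $v$ be a unit direction attaining $s_w$. Revealing the coins can only increase the Fisher information along $v$. It splits the sequence into independent blocks. A block of length $k$ has law $P'_k$, where
$$(1-\eta)^{k-1}P'_k(\mu)=\pi O_{\mu_1}QO_{\mu_2}\cdots QO_{\mu_k}\mathbf 1 .$$
The expected number of such blocks is at most $n(1-\eta)^{k-1}$. As in (2), the score of a block is bounded by $k\Gamma$, where $\Gamma=(c+4)/\tau$. Its information is therefore at most $\min\{k\Gamma\|\dot P'_k\|_1,\ k^2\Gamma^2\}$.

For $k\le w$, expand each $Q$ as $T-\eta\mathbf 1\pi$. This gives tensor products of at most $k$ laws $P_{k'}$ with $k'\le w$. The coefficients have absolute sum $(1+\eta)^{k-1}$. By marginalization, $\|\dot P_{k'}[v]\|_1\le s_w$. Hence
$$(1-\eta)^{k-1}\|\dot P'_k\|_1\le k(1+\eta)^{k-1}s_w .$$
Summing over blocks gives
$$\lambda\le\Gamma w^3e^{\eta w}s_w+\Gamma^2\sum_{k>w}k^2(1-\eta)^{k-1}.$$
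The last term is $O(\Gamma^2\eta^{-3}e^{-\eta w/2})$, which is at most $\lambda/2$ for large $C_0$. Thus $s_w\ge Y^{-C}$.

It remains to bound the sampling error. We have $T^k=(1-(1-\eta)^k)\mathbf 1\pi+Q^k$. So the indicators of a string $\mu$ in two windows $t$ sites apart have covariance at most $P_{w+2}(\mu)(1-\eta)^{\max(0,t-w-1)}$. Therefore
$$\mathbb E\Delta\le\sqrt{\frac{2S(w+2+1/\eta)}{n-w-1}} .$$
Since $S\le Y^{C\log(c+1)/\eta}$, Theorem 2 completes the proof. ∎

## Appendix B. Proof of Theorem 1

Assumption 1 is in force. Put
$$\gamma=\frac{s}{5mw},\qquad \kappa=\frac\gamma m .$$
Below, $x$ is always a column and $y$ is always a row. We call them *unit* if $\|x\|_\infty=1$ and $\|y\|_1=1$.

Summing out an end site or discarding a random read cannot increase an $\ell_1$ norm. Hence $\|L(i,a)x\|_1$ is nondecreasing in $i$ and $a$, and it is at most $\|x\|_\infty$. Likewise $\|yR(j,b)\|_1$ is nondecreasing in $j$ and $b$, and it is at most $\|y\|_1$.

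### B.1 Perturbing the Transitions

**Lemma 3.** *We have $w\ge2$, and there are $i_0+j_0=w-2$ with $\alpha(i_0,c)\ge\gamma$ and $\beta(j_0,c)\ge\gamma$. In particular, $\pi_h\ge\gamma$ for all $h$.*

*Proof.* If $\pi x=0$ and $y\mathbf 1=0$, then $(0,xy,0)$ is a direction. Differentiating each of the $w-1$ copies of $T$ gives
$$s\|x\|_\infty\|y\|_1\le m\sum_{i+j=w-2}\|L(i,c)x\|_1\,\|yR(j,c)\|_1. \tag{4}$$
This forces $w\ge2$.

Suppose no suitable pair exists. Let $i_1$ be the least $i\le w-2$ with $\alpha(i,c)\ge\gamma$, or $w-1$ if there is none.

If $i_1\ge1$, choose a unit $x'$ with $\|L(i_1-1,c)x'\|_1<\gamma$. Then $|\pi x'|<\gamma$. The vector $x=x'-(\pi x')\mathbf 1$ satisfies $\pi x=0$, and $\|L(i,c)x\|_1\le2\gamma$ for all $i<i_1$. If $i_1=0$, take any unit $x$ with $\pi x=0$.

If $i_1\le w-2$, then $\beta(w-2-i_1,c)<\gamma$. Choose a unit $y'$ attaining this value, and put $y=y'-(y'\mathbf 1)\pi$. Then $y\mathbf 1=0$, and $\|yR(j,c)\|_1\le2\gamma$ for all $j\le w-2-i_1$. If $i_1=w-1$, take any unit $y$ with $y\mathbf 1=0$.

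Both vectors have norm within $\gamma$ of 1, and every term in (4) has a factor at most $2\gamma$. So $s(1-\gamma)^2\le2mw\gamma(1+\gamma)$. This is false, since $\gamma\le1/20$ and $2mw\gamma=2s/5$.

Finally, $\pi_h=\|L(i_0,c)\mathbf e_h\|_1\ge\gamma$. ∎

### B.2 Non-Diagonal Perturbations of $D$

A *word* is an expression
$$\omega=\pi\varphi_1(D)T\varphi_2(D)\cdots T\varphi_n(D)\mathbf 1,$$
where the $\varphi_t$ are rational functions without poles in $[0,1]$. For any matrix $E$, let $\partial_E$ denote the derivative at $\epsilon=0$ when $D$ is replaced by $D+\epsilon E$.

**Lemma 4.** *Suppose $X\mathbf 1=0$ and $E=\mathrm{diag}(\dot p)+XD-DX$. Then $v=(\pi X,\,TX-XT,\,\dot p)$ is a direction, and $\dot\omega[v]=\partial_E\omega$ for every word. If $q>0$, every matrix $E$ has this form.*

*Proof.* The three constraints on $v$ follow from $X\mathbf 1=0$, $T\mathbf 1=\mathbf 1$ and $\pi T=\pi$.

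Let $\Phi=I+\epsilon X$. Since $\Phi\mathbf 1=\mathbf 1$, words are unchanged by
$$(\pi,T,D)\mapsto(\pi\Phi,\ \Phi^{-1}T\Phi,\ \Phi^{-1}D\Phi).$$
Their derivative along $(\pi X,\,TX-XT,\,DX-XD)$ therefore vanishes. Adding $(0,0,E)$ to this triple gives $v$.

If $q>0$, take $\dot p_h=E_{hh}$ and $X_{hh'}=E_{hh'}/(p_{h'}-p_h)$ for $h\ne h'$. Choose the diagonal of $X$ so that $X\mathbf 1=0$. ∎

**Lemma 5.** *The gap satisfies $q\ge s\gamma/(2cw)$.*

*Proof.* Let $|p_h-p_{h'}|=q$. Apply Lemma 4 with $X=\mathbf e_h(\mathbf e_{h'}-\mathbf e_h)^\top$ and $\dot p=0$. Then $E=(p_{h'}-p_h)\mathbf e_h\mathbf e_{h'}^\top$ and $\|v\|_\infty\ge\pi_h\ge\gamma$.

Write each $O_\mu$ as a sum, over the possible strings of reads, of products of $c$ factors $D$ or $I-D$. By (1), differentiating at one of the $cw$ read positions contributes at most $2\pi|E|\mathbf 1\le2q$. Hence $s\gamma\le\|\partial_EP_w\|_1\le2cwq$. ∎

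### B.3 Reduction to One Site

Define
$$f_a(x)=\max_h\sum_k|(TO^a_kx)_h|,\qquad g_b(y)=\max_h\sum_l|(yO^b_lT)_h| .$$
These are nondecreasing in $a$ and $b$. Let $f_a^*$ and $g_b^*$ be their minima over unit vectors.

We have $L(i_0+1,0)=L(i_0,c)T$ and $R(j_0+1,0)=TR(j_0,c)$. Lemma 3 therefore gives
$$\alpha(i_0+1,a)\ge\gamma f_a^*,\qquad \beta(j_0+1,b)\ge\gamma g_b^*. \tag{5}$$

In the other direction, $L(i_0,0)$ is a nonnegative matrix of total mass 1 multiplied on the right by $T$. Also, $R(j_0,0)$ is $T$ times a row-stochastic matrix. When an index is zero, these statements use $\pi=\pi T$ and $\mathbf 1=T\mathbf 1$. It follows that $\|L(i_0,c)x\|_1\le f_c(x)$ and $\|yR(j_0,c)\|_1\le m\,g_c(y)$. Hence
$$f_c^*\ge\kappa,\qquad g_c^*\ge\kappa. \tag{6}$$

So each side is well conditioned when it receives all $c$ reads. We must show that the two sides can share $c-1$ reads. That is, we need a lower bound on
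$$\delta=\max_{a+b=c-1}\min\{f_a^*,g_b^*\}.$$

### B.4 High Coverage

For a signed measure $\nu$ on $[0,1]$, let $\|\nu\|_{(a)}=\sum_k|\int B^a_k\,d\nu|$.

**Lemma 6.** *If $\nu$ has total variation at most 1 and $\lfloor(c-1)/2\rfloor\le a\le c$, then*
$$\|\nu\|_{(c)}\le(c+1)\big(\|\nu\|_{(a)}^{1/4}+e^{-c/72}\big).$$

*Proof.* Let $\ell_n$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|\ell_n|\le\sqrt{2n+1}$. Derriennic's diagonalization of the Bernstein–Durrmeyer operator [8] states that
$$(c+1)\sum_{k=0}^cB^c_k(t)B^c_k(t')=\sum_{n=0}^c\xi_{c,n}\ell_n(t)\ell_n(t'),\qquad \xi_{c,n}=\prod_{k=1}^n\frac{c+1-k}{c+1+k}.$$
The left side is also the expected Beta map of [24], before discretization.

Put $\nu_n=\int\ell_n\,d\nu$ and $\mathcal E_c=\sum_{n\le c}\xi_{c,n}\nu_n^2$. The identity gives
$$\|\nu\|_{(c)}^2\le\mathcal E_c,\qquad \mathcal E_a\le(a+1)\|\nu\|_{(a)}^2 .$$
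Also $\sum_{n\le c}\nu_n^2\le(c+1)^2$.

We have $-\log\xi_{c,n}=2\sum_{k\le n}\operatorname{artanh}\frac{k}{c+1}$ and $a+1\ge(c+1)/3$. Moreover, $\operatorname{artanh}t\ge t$ on $[0,1)$, and $\operatorname{artanh}t\le1.1t$ on $[0,1/2]$. These facts give two bounds:

- If $n\le(a+1)/2$, then $\xi_{c,n}\le\xi_{a,n}^{1/4}$.
- If $n>(a+1)/2$, then $\xi_{c,n}\le e^{-n^2/(c+1)}\le e^{-c/36}$.

By Hölder's inequality,
$$\mathcal E_c\le(c+1)^{3/2}\mathcal E_a^{1/4}+(c+1)^2e^{-c/36}\le(c+1)^2\big(\|\nu\|_{(a)}^{1/2}+e^{-c/36}\big).$$
Take square roots. ∎

### B.5 Low Coverage

**Lemma 7.** *We have $\delta\ge(e^cZ)^{-C}$.*

*Proof.* We build a perturbation that is nearly invisible at coverage $c$, and then show that it changes the parameters noticeably.

*Step 1: Choosing the perturbation.* Let $a_1$ be the least $a\le c-1$ with $f_a^*>\delta$, or $c$ if there is none. If $a_1\ge1$, choose a unit $x$ with $f_{a_1-1}(x)\le\delta$. If $a_1\le c-1$, choose a unit $y$ with $g_{c-1-a_1}(y)\le\delta$. Any vector not specified in this way is an arbitrary unit vector.

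Recall that $D^k=O^k_k$. If $k+l\le c-1$, then either $k<a_1$ or $l\le c-1-a_1$. So one of $\|TD^kx\|_\infty$ and $\|yD^lT\|_\infty$ is at most $\delta$, and both are at most 1. With $E=xy$,
$$\|TD^kED^lT\|_\infty\le\delta\qquad(k+l\le c-1). \tag{7}$$

*Step 2: The corresponding direction is short.* We have $\partial_ED^n=\sum_{k+l=n-1}D^kED^l$. The monomial coefficients of $B^c_0,\dots,B^c_c$ have total absolute sum $3^c$. Hence (7) gives
$$m\sum_\mu\|T(\partial_EO_\mu)T\|_\infty\le mc\,3^c\delta=:\delta' .$$
Because $\pi=\pi T$ and $\mathbf 1=T\mathbf 1$, every site in a word has a copy of $T$ on both sides. By (1), $\|\partial_EP_w\|_1\le w\delta'$.

Lemmas 4 and 5 associate a direction $v$ with $E$. By Assumption 1,
$$\|v\|_\infty\le w\delta'/s. \tag{8}$$

*Step 3: Inserting a resolvent.* For complex $\zeta$ with $|\zeta|=1/2$, let $\varphi(t)=1/(1-\zeta t)$. On $[0,1]$ we have $|\varphi|\le2$ and $|\varphi'|\le2$. Consider the matrix of words
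$$\Omega=L(i_0,c)\,T\varphi(D)T\,R(j_0,c).$$
Each entry contains $w$ ordinary sites, $w$ copies of $T$, and one factor $\varphi(D)$. Differentiating along $v$ and using (1) gives
$$\|\dot\Omega[v]\|_1\le\big(2m(w+1)+4cw+2\big)\|v\|_\infty\le6mcw\|v\|_\infty .$$

By Lemma 4, $\dot\Omega[v]=\partial_E\Omega$. In $\partial_E\Omega$, the ordinary sites contribute norm at most $2w\delta'$. The remaining term is the rank-one matrix
$$\zeta\,\big[L(i_0,c)T\varphi(D)x\big]\,\big[y\varphi(D)TR(j_0,c)\big].$$

For states $h,h'$, define
$$F_1(\zeta)=\sum_{k\ge0}(TD^kx)_h\,\zeta^k,\qquad F_2(\zeta)=\sum_{l\ge0}(yD^lT)_{h'}\,\zeta^l .$$
These are coordinates of $T\varphi(D)x$ and $y\varphi(D)T$. By Lemma 3, the two bracketed vectors have $\ell_1$ norms at least $\gamma|F_1|$ and $\gamma|F_2|$. To apply that lemma to a complex vector, rotate the chosen coordinate to be real and take real parts. Combining these estimates with (8) gives
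$$\tfrac12\gamma^2|F_1(\zeta)F_2(\zeta)|\le7mcw^2\delta'/s\qquad(|\zeta|=1/2). \tag{9}$$

*Step 4: The product is not small everywhere.* By (6), there are $h$ and $k\le c$ with $|(TD^kx)_h|\ge\kappa3^{-c}$. Use this $h$ in $F_1$. Cauchy's estimate gives a point $\zeta_0$ with $|\zeta_0|=1/4$ and $|F_1(\zeta_0)|\ge\kappa12^{-c}$.

The coefficients of $F_1$ are bounded by 1. So $\log|F_1/2|$ is subharmonic and nonpositive on $|\zeta|\le1/2$. The Poisson kernel of this disc at $\zeta_0$ is at least $1/3$. Therefore
$$\operatorname*{mean}_{|\zeta|=1/2}\log|F_1/2|\ \ge\ 3\log|F_1(\zeta_0)/2|\ \ge\ 3\log(\kappa12^{-c}/2).$$
The same holds for $F_2$, with a suitable $h'$. Adding the two inequalities shows that $|F_1F_2|\ge4(\kappa12^{-c}/2)^6$ somewhere on the circle. By (9),
$$2\gamma^2(\kappa12^{-c}/2)^6\le7m^2c^2w^2\,3^c\,\delta/s .$$
This is the claimed bound. ∎

### B.6 Putting It Together

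For unit $x$ and $y$, each inner sum defining $f_a(x)$ or $g_a(y)$ equals $\|\nu\|_{(a)}$ for a signed measure $\nu$ on the points $p_1,\dots,p_m$. This measure has total variation at most 1 and does not depend on $a$.

Suppose first that $(c+1)e^{-c/72}\le\kappa/2$. Take $a=\lfloor(c-1)/2\rfloor$ and $b=c-1-a$. Lemma 6 and (6) give
$$\delta\ge\Big(\frac{\kappa}{2(c+1)}\Big)^4 .$$
Otherwise $e^c\le(2(c+1)/\kappa)^{72}\le Z^C$, and Lemma 7 applies.

In both cases $\delta\ge Z^{-C}$. Since $(i_0+1)+(j_0+1)=w$, (5) provides the required cut. Lemma 5 bounds the gap. ∎

## Appendix C. Identifiability

Let $\mathcal U_a$ be the row space of $L(m-1,a)$, and let $\mathcal V_b$ be the column space of $R(m-1,b)$.

The row spaces of $L(i,0)$ increase with $i$, starting from the span of $\pi$. Each is obtained from the previous one by the same operation. They stabilize as soon as two consecutive spaces agree, and hence by $i=m-1$. The same holds for the column spaces. So $\mathcal U_a$ and $\mathcal V_b$ contain the rows of $L(i,a)$ and the columns of $R(j,b)$ for all $i,j$. Moreover,
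$$\mathcal U_a=\sum_{k\le a}\mathcal U_0D^k,\qquad \mathcal U_0=\mathcal U_cT,\qquad \mathcal V_b=\sum_{l\le b}D^l\mathcal V_0,\qquad \mathcal V_0=T\mathcal V_c. \tag{10}$$
The rank condition in Theorem 5 says that $\mathcal U_a$ and $\mathcal V_b$ both have dimension $m$ for some $a+b=c-1$.

### C.1 Proof of Theorem 5

Condition 1 clearly implies condition 2. Condition 3 implies condition 1 by (2) and Theorem 3.

Under condition 4, Lemma 2 applies with $w=2m-2$. Applying it along a curve of models tangent to any given direction shows that $s_{2m}>0$. This gives condition 3. Exact recovery follows from (3).

It remains to show that condition 2 implies condition 4. Suppose condition 4 fails. We construct models $\theta_\epsilon\to\theta$ that have the same law as $\theta$ and differ from it for small $\epsilon\ne0$. Since $\theta$ is interior, positivity is preserved. Since $\theta$ has only finitely many relabelings, this contradicts condition 2.

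*Case 1: $p_h=p_{h'}$ for some $h\ne h'$.* The matrix $\Phi=I+\epsilon\mathbf e_h(\mathbf e_{h'}-\mathbf e_h)^\top$ commutes with $D$ and fixes $\mathbf 1$. Take $\theta_\epsilon=(\pi\Phi,\Phi^{-1}T\Phi,p)$. Its stationary distribution differs from $\pi$.

*Case 2: $\mathcal U_c$ or $\mathcal V_c$ is a proper subspace.* If $\mathcal U_c$ is proper, choose $x\ne0$ annihilating it and any $y\ne0$ with $y\mathbf 1=0$. Then $\pi x=0$, and replacing $T$ by $T+\epsilon xy$ changes no prefix product. If $\mathcal V_c$ is proper, choose $y\ne0$ annihilating it and any $x\ne0$ with $\pi x=0$. The same replacement then changes no suffix product.

*Case 3: $q>0$, and both $\mathcal U_c$ and $\mathcal V_c$ are full.* By (10), $\mathcal U_0$ and $\mathcal V_0$ are the row and column spaces of $T$. The failure of condition 4 therefore means that $\delta=0$, in the notation of Section B.3. Step 1 of Lemma 7 does not use Assumption 1. It gives nonzero $x,y$ with
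$$TD^kxyD^lT=0\qquad(k+l\le c-1).$$

Let $k_0$ and $l_0$ be the least exponents with $TD^{k_0}x\ne0$ and $yD^{l_0}T\ne0$. They exist because $\mathcal U_c$ and $\mathcal V_c$ are full, and they satisfy $k_0+l_0\ge c$.

Put $D_\epsilon=D+\epsilon xy$. Every term in the expansion of $T(D_\epsilon^n-D^n)T$ begins with $TD^kx$ and ends with $yD^lT$, for some $k+l\le n-1$. Hence
$$T(D_\epsilon^n-D^n)T=\begin{cases}0,&n\le k_0+l_0,\\ \epsilon\,TD^{k_0}xyD^{l_0}T\ne0,&n=k_0+l_0+1.\end{cases}\tag{11}$$
By the first line, replacing $D$ by $D_\epsilon$ changes no window probability.

The eigenvalues of $D$ are simple. So $D_\epsilon=\Phi\,\mathrm{diag}(p_\epsilon)\,\Phi^{-1}$, with real $\Phi\to I$ and $p_\epsilon\to p$. Rescale the columns of $\Phi$ so that $\Phi\mathbf 1=\mathbf 1$. Then $\theta_\epsilon=(\pi\Phi,\Phi^{-1}T\Phi,p_\epsilon)$ is a model with the same law as $\theta$.

If $\theta_\epsilon=\theta$, every word has the same value at $D_\epsilon$ as at $D$. The ordinary sites are unaffected by the replacement, so
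$$L(m-1,c)\,T(D_\epsilon^n-D^n)T\,R(m-1,c)=0\qquad\text{for all }n.$$
The outer factors have rank $m$, which contradicts the second line of (11). ∎

### C.2 Proof of Theorem 6

*Part 1.* The vectors $\pi D^k$ span $\mathbb R^m$, because $\pi$ is positive and the $p_h$ are distinct. So $\mathcal U_{a+1}=\mathcal U_a+\mathcal U_aD$ is strictly larger than $\mathcal U_a$ until it is full. If $\mathcal U_c$ were proper, (10) would give
$$\dim\mathcal U_c\ge\dim\mathcal U_0+c\ge\dim\mathcal U_c-(m-r)+c .$$
This is impossible, since $c>m-r$. Hence $\dim\mathcal U_0=r$, and $\mathcal U_{m-r}$ is full. The same argument shows that $\mathcal V_{m-r}$ is full. Apply Theorem 5.

*Part 2.* By (10), $\dim\mathcal U_a\le r(a+1)$ and $\dim\mathcal V_b\le r(b+1)$. So both $a$ and $b$ must be at least $\lceil m/r\rceil-1$.

*Part 3.* Partition the states into $r$ nonempty groups that are consecutive in the order of $p$. Let $g(h)$ be the group of $h$, and let $n_g$ be the size of group $g$. For a positive invertible stochastic $r\times r$ matrix $\bar T$, put
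$$T_{hh'}=\bar T_{g(h),g(h')}/n_{g(h')} .$$
The row and column spaces of $T$ consist of the vectors that are constant on each group.

Identify such a row with its vector of group totals. Right multiplication by $T$ and by $DT$ then acts as $\bar T$ and $\bar D\bar T$. Here $\bar D$ is the diagonal matrix of group means of $p$, and these means are distinct.

The space $\mathcal U_0$ is invariant under both maps. Since $\bar T$ is invertible, it is also invariant under $\bar D$. It contains a positive vector, so it has dimension $r$. The same argument applies to $\mathcal V_0$, with columns identified by their value on each group.

It follows that $\mathcal U_a$ and $\mathcal V_a$ consist of the vectors whose restriction to each group is a polynomial in $p$ of degree at most $a$. By Theorem 5, this model is identifiable exactly when
$$c\ge2\max_gn_g-1 .$$
Taking $\max_gn_g=m-r+1$ proves the first claim.

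For the second claim, take $\max_gn_g=\lceil m/r\rceil$ and $a=b=\lceil m/r\rceil-1$. Some $m\times m$ minor of $H$ is nonzero at this model. Since $\pi=\mathbf 1^\top(I-T+\mathbf 1\mathbf 1^\top)^{-1}$, that minor is a rational function of the factors $A$ and $B$. It is not identically zero, so it is nonzero almost everywhere. ∎

### C.3 Proof of Proposition 7

A state is a point $p_h\in[0,1]^2$. The single-site law is equivalent to the functional $f\mapsto\sum_h\pi_hf(p_h)$ on the 25-dimensional space $\mathcal F$ of polynomials of degree at most 4 in each variable.

Take an axis-parallel square inside $(0,1)^2$. Traverse its boundary counterclockwise, parametrizing each side by $t\in[0,1]$. Define two models, both with $T=\mathbf 1\pi$.

- The first has states at $t=2/5$ and $t=4/5$ on every side, with weights $1/6$ and $1/12$.
- The second has states at $t=3/5$ and $t=1/5$ on every side, with weights $1/6$ and $1/12$.

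On each side, $f\in\mathcal F$ has degree at most 4 in $t$. Its fifth difference therefore vanishes:
$$f(0)-5f(\tfrac15)+10f(\tfrac25)-10f(\tfrac35)+5f(\tfrac45)-f(1)=0 .$$
Summing over the four sides cancels the corner terms. So the two models have the same law, although their sets of states are disjoint.

We now show that the first model has $s_2>0$. Suppose $f\in\mathcal F$ and its gradient vanish at the eight states. On each side, $f$ is a multiple of $(t-\frac25)^2(t-\frac45)^2$. Its value at the end of the side is then $9/64$ times its value at the start. Going around the square forces all corner values to be zero, so $f$ vanishes on the boundary.

Thus $f=Wf_1$, where $W$ is the product of the four linear equations of the sides and $f_1$ has degree at most 2 in each variable. The normal derivatives of $f$ show that $f_1$ vanishes at the eight states. The same argument, now with ratio $3/8$, shows that $f_1$ is a constant multiple of $W$.

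The 24 functionals given by values and first derivatives at the states thus have a common kernel of dimension at most 1. They are therefore linearly independent.

Suppose $\dot P_2[v]=0$. The single-site marginal gives $\dot\pi=0$ and $\dot p=0$. The independence of the eight evaluation functionals then gives $\dot T=0$. So $s_2>0$, and $\lambda_2\ge s_2^2>0$. ∎
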